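\documentclass[11pt,oneside]{article}
\usepackage[top=1in,bottom=1.2in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\avg}{\frac1n\sum_{i,t}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sco}{\mathsf{s}}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1}: }
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:} }
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\textbf{Efficient Estimation of Quantile Panel Data Models Using Debiased Rank Scores}}
\author{Claude}
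\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quantile panel data model of Canay (2011), Chen and Huo (2021) showed that a smoothed two-step estimator is asymptotically normal, with an estimable bias, when $N$ and $T$ are of the same order. We derive the semiparametric efficiency bound of this model, with the whole coefficient function and all $N$ individual effects unknown. The variance of the two-step estimator can exceed the bound by an arbitrarily large factor. We then construct an estimator that attains the bound jointly over any compact interval of quantiles. It has no asymptotic bias, needs no moments of the errors, and allows nonstationary regressors. For conditional densities of H\"older order $q\ge1$, efficiency holds for $N=o((T\log T)^q)$, so the smoothness assumed by Chen and Huo accommodates $N$ of order $T^4$. Standard errors and uniform confidence bands are also provided.
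\end{abstract}

\section{Introduction}

Most of the large-$T$ theory of panel quantile regression that followed \cite{koenker} is about centering. Let $N$ be the number of individuals and $T$ the number of periods. \cite{kgm} and \cite{ggv} gave conditions, all implying $N/T\to0$, under which fixed effects quantile regression (FEQR) has a centered normal limit, and \cite{gk} derived the bias of a smoothed version for $N\asymp T$. Recently \cite{ahw} and \cite{cw} found the bias of FEQR itself and justified jackknife corrections for $N=o(T^3)$, while \cite{ghl} studied smoothed GMM estimators.

Applied work often uses the more structured model of \cite{canay}, in which each individual effect shifts all quantiles by the same amount. \cite{bg} showed that the original inference for Canay's two-step estimator is invalid. \citet[Theorem 2]{ch} proposed a smoothed two-step estimator, proved that it is asymptotically normal when $N/T\to\kappa^2>0$, and obtained its bias in closed form. Their theorem uses four bounded derivatives of the error density, moment conditions and stationarity.

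Bias corrections move the center of these limit distributions, but do not reduce their variances. Consider the simplest case, where the errors are independent of the regressors. Let $\mathbf B$ and $\mathbf B_w$ be the total and within covariance matrices of the regressors, and let $f(\tau)$ be the error density at its $\tau$th quantile. The asymptotic variances of the slope estimators then have the form
\begin{equation}\label{eq:loc}
\frac{\tau(1-\tau)}{f(\tau)^2}\,\mathbf B^{-1}+v\,(\mathbf B_w^{-1}-\mathbf B^{-1}),
\end{equation}
where $v$ is the error variance for the two-step estimator and $v=\tau(1-\tau)/f(\tau)^2$ for FEQR. We show that the best possible $v$ is the inverse of the Fisher information for location.

This paper solves the efficiency problem in the general model, where the regressors may change the scale and the shape of the errors. Theorem \ref{thm:lower} gives a local asymptotic minimax bound that applies to all estimators. Theorem \ref{thm:main}, our main result, gives an estimator of the coefficient process that attains it. Relative to the theorem of \cite{ch}, the variance is reduced to the minimum, the limit is centered, and the convergence is uniform over quantiles. The moment and stationarity conditions are dropped. A Lipschitz density suffices for $N\asymp T$, and four derivatives allow $N\asymp T^4$. The last range also exceeds those of \cite{ahw} and \cite{cw}. Those papers, however, allow the effects to vary with the quantile, and the second also treats serially dependent errors. We do neither.

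The closest work on efficiency is \cite{clwy}. For cross-sectional data they derived the efficient score of a linear model for all quantiles, and attained the bound for a fixed finite grid of quantiles by a one-step estimator. We borrow their way of pooling quantiles and of estimating the conditional density. Here the grid grows, and the information has to be profiled over $N$ incidental parameters, whose estimation would cause a bias that can be far larger than the standard error. Bounds with incidental parameters were obtained for other panel models by \cite{hk} and \cite{iwakura}. Effects common to several quantiles already appear in \cite{koenker}.

To remove the bias we replace the quantile score by a function of within-individual ranks. \cite{ahw} showed that changing the weights on such ranks can remove the leading bias of FEQR. Our weights adapt the deconvolution kernels of \cite{sc} and the flat-top kernels of \cite{pr}. They rely on products over distinct periods to obtain exact expectations, a device related to the higher-order orthogonal moments of \cite{bjnw}. As in \cite{ggv} and \cite{cw}, we bound the mean of each individual's remainder separately and average its fluctuations across individuals.

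Section 2 reviews the model and derives the bound. Section 3 presents the new estimator, its asymptotic distribution and the associated inference. Section 4 compares asymptotic variances, and Section 5 concludes. All proofs are in the Appendix.

\section{Revisiting the Two-Step Estimator}

\subsection{The Model and Existing Estimators}

Let $n=NT$. The model is
\begin{equation}\label{eq:model}
Y_{it}=\alpha_i+e_{it},\qquad e_{it}=W_{it}'\beta(U_{it}),\qquad W_{it}=(1,X_{it}')',\quad X_{it}\in\R^d .
\end{equation}
The intercept $\beta_1(\cdot)$ needs a normalization. \cite{ch} set its mean to zero. As that mean need not exist here, we set $\beta_1(1/2)=0$. The slopes and the differences $\beta_1(\tau)-\beta_1(\tau')$ are the same under both conventions.

We write $w=(1,x')'$, $\bar X_i=T^{-1}\sum_tX_{it}$, $\ddot X_{it}=X_{it}-\bar X_i$ and $\mathbf B_w=n^{-1}\sum_{i,t}\ddot X_{it}\ddot X_{it}'$. A single dot denotes a derivative with respect to the quantile level.

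\begin{ass}\label{a1}
(i) The $U_{it}$ are i.i.d.\ uniform on $(0,1)$. The $X_{it}$ and $\alpha_i$ are nonrandom and may depend on $N$ and $T$.\\
(ii) The $X_{it}$ lie in a compact set $\mathcal X$, and the smallest eigenvalue of $\mathbf B_w$ is bounded away from zero.\\
(iii) $\beta$ is continuously differentiable on $(0,1)$. For each $x\in\mathcal X$, $u\mapsto w'\beta(u)$ is strictly increasing and $w'\beta(U_{it})$ has a density $p(\cdot|x)$ on $\R$. For some $q\ge1$ and $l=\lceil q\rceil-1$, the derivatives of $p(\cdot|x)$ of orders $0,\dots,l$ are bounded and the $l$th is H\"older continuous with exponent $q-l$, uniformly in $x$.\\
(iv) $I(x)=\int_{p>0}\{\partial_yp(y|x)\}^2/p(y|x)\,dy$ is finite and continuous on $\mathcal X$.
\end{ass}

Random regressors and effects that are independent of $\{U_{it}\}$ are covered by conditioning, whatever their dependence and heterogeneity. Let $p_{it}$ and $F_{it}$ be the density and distribution function of $e_{it}$, and put
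\[
f(u,x)=p(w'\beta(u)|x)=\frac1{w'\dot\beta(u)},\qquad f_{it}(u)=f(u,X_{it}),\qquad \xi_{it}(\tau)=\tau-\one\{U_{it}\le\tau\}.
\]

\rem{1}The conditions of \cite{ch}, imposed at every quantile level, imply (iii) and (iv) with $q=4$. Their rank condition gives, at each level, $d+1$ affinely independent points $x$ with positive density, so $\beta$ is continuously differentiable. They also assume that $\beta$ is bounded. Since $(\partial_yp)^2\le2p\sup|\partial_y^2p|$ for a nonnegative function, the levels outside $[\epsilon,1-\epsilon]$ contribute at most $C\{\|\beta(\epsilon)-\beta(0+)\|+\|\beta(1-)-\beta(1-\epsilon)\|\}$ to $I(x)$. Hence $I$ is a uniform limit of continuous functions. Assumption \ref{a1} also admits normal, Student, Laplace and Cauchy errors. \qed

\medskip
Define $\Sigma(\tau)=n^{-1}\sum_{i,t}f_{it}(\tau)W_{it}W_{it}'$, $\gamma_i(\tau)=T^{-1}\sum_tf_{it}(\tau)W_{it}$ and $\mathbf A=N^{-1}\sum_i\gamma_i(\tau)\bar X_i'$. After bias correction, the error of the two-step estimator of \cite{ch} has leading term $n^{-1}\sum_{i,t}\varphi^{CH}_{it}$, where
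\begin{equation}\label{eq:ch}
\varphi^{CH}_{it}=\Sigma(\tau)^{-1}\{W_{it}\xi_{it}(\tau)-\gamma_i(\tau)\varepsilon_{it}+\mathbf A\mathbf B_w^{-1}\ddot X_{it}\varepsilon_{it}\},\qquad\varepsilon_{it}=e_{it}-\Ex e_{it}.
\end{equation}
We have replaced expectations over the regressors by sample averages, which does not change the limit.\footnote{The arXiv version of their paper prints the last term with a minus sign. The sign in \eqref{eq:ch} follows from $\hat\alpha_i-\alpha_i=\bar\varepsilon_i-\bar X_i'(\hat\theta-\theta_0)$, where $\hat\theta$ is the within estimator.} The corresponding term for the FEQR slopes is
\begin{equation}\label{eq:fe}
\varphi^{FE}_{it}=\Big(\frac1n\sum_{j,s}f_{js}(\tau)\check X_{js}\check X_{js}'\Big)^{-1}\check X_{it}\,\xi_{it}(\tau),\qquad \check X_{it}=X_{it}-\frac{\sum_sf_{is}(\tau)X_{is}}{\sum_sf_{is}(\tau)}.
\end{equation}

\subsection{The Efficiency Bound}

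Let $\cH$ be the set of pairs $(h,a)$, where $a\in\R^N$ and $h:(0,1)\to\R^{d+1}$ is infinitely differentiable and compactly supported, with $h_1(1/2)=0$. Let $\cH_M$ be the subset on which $\max_i|a_i|\le M$, $h$ vanishes outside $[1/M,1-1/M]$, and $h$ and its first $\lceil q\rceil+1$ derivatives are bounded by $M$. Write $P_{h,a}$ for the law of the data with parameters $\beta+h/\sqrt n$ and $\alpha_i+a_i/\sqrt n$. For fixed $M$ and large $n$, these laws again belong to model \eqref{eq:model} and satisfy Assumption \ref{a1}. The score of observation $(i,t)$ and the average information are
\[
\sco_{it}=-\dot g_{it}(U_{it}),\qquad \cI(h,a)=\avg\int_0^1\dot g_{it}(u)^2du,\qquad\text{where } g_{it}(u)=f_{it}(u)\{W_{it}'h(u)+a_i\}.
\]
For a finite combination $\ell(h)=\sum_k\ell_k'h(u_k)$, define
\begin{equation}\label{eq:V}
V_n(\ell)=\sup\{\ell(h)^2:(h,a)\in\cH,\ \cI(h,a)\le1\}=\sum_{k,k'}\ell_k'\,\cK_n(u_k,u_{k'})\,\ell_{k'}.
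\end{equation}
The supremum is a squared dual norm in an inner product space. It is therefore a quadratic form in $\ell$, and the second equality defines a covariance kernel $\cK_n$. By Lemma \ref{lem:info}(i), these kernels are bounded and equicontinuous on compact sets, so they converge along subsequences. To simplify the statements we assume from now on that $\cK_n\to\cK$ pointwise, and write $V(\ell)=\lim V_n(\ell)$.

\begin{thm}\label{thm:lower}
Let Assumption \ref{a1} hold, let $Z\sim\mathcal N(0,1)$, and let $\mathcal L(z)\ge0$ be lower semicontinuous and nondecreasing in $|z|$. For every $\ell$ and every sequence of estimators $\hat\vartheta$,
\[
\sup_M\ \liminf_{n\to\infty}\ \sup_{(h,a)\in\cH_M}\Ex_{h,a}\,\mathcal L\big(\sqrt n\{\hat\vartheta-\ell(\beta+h/\sqrt n)\}\big)\ \ge\ \Ex\,\mathcal L\big(V(\ell)^{1/2}Z\big).
\]
\end{thm}

In particular, $\cK(\tau,\tau)$ is the efficiency bound for $\beta(\tau)$.

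\section{A New Estimator Based on Debiased Rank Scores}

\subsection{The New Estimator}

Let $m=T-1$ and $\nu=\{\log T/(10T)\}^{1/2}$. Fix an even, infinitely differentiable function $\chi$ that is supported in $[-1,1]$ and equals one near zero. For $S\in\{-m,-m+2,\dots,m\}$ define
\begin{equation}\label{eq:Psi}
\Psi(S)=\frac1\pi\int_{-1}^1\chi(v)(1+v^2\nu^2)^{m/2}\,\frac{\sin\{S\arctan(v\nu)\}}{v}\,dv .
\end{equation}
Let $b$ be a candidate for $\beta(\tau)$ and $b^\circ$ a candidate for $\beta^\circ=\beta(1/2)$. With $\sgn0=-1$, the debiased rank score is
\[
\psi_{it}(\tau,b,b^\circ)=\tau-\tfrac12+\tfrac12\Psi\big(S_{it}(b,b^\circ)\big),\qquad
S_{it}(b,b^\circ)=\sum_{s\ne t}\sgn\big\{(Y_{it}-W_{it}'b)-(Y_{is}-W_{is}'b^\circ)\big\}.
\]
It does not depend on $\alpha_i$, and it takes the place of $\tau-\one\{Y_{it}\le\alpha_i+W_{it}'b\}$.

Choose an odd integer $J$ and let $\tau_j=j/(J+1)$, $j=1,\dots,J$. For $\mathbf b=(b_1,\dots,b_J)$, let $b^\circ$ be the block at level $1/2$. Let $\mathcal B$ be the space of all $\mathbf b$ for which the first coordinate of $b^\circ$ is zero. Put $\Gamma=(\tau_j\wedge\tau_k-\tau_j\tau_k)_{j,k}$, so that for $g\in\R^J$
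\[
\|g\|_\Gamma^2:=g'\Gamma^{-1}g=(J+1)\sum_{j=0}^J(g_{j+1}-g_j)^2,\qquad g_0=g_{J+1}=0 .
\]
The estimator is computed in three steps.

\step{1}Obtain $\tilde\alpha_i$ by minimizing $\sum_{i,t}|Y_{it}-X_{it}'\theta-a_i|$ over $(\theta,a)$. Let $\tilde\beta(u)$ be the pooled $u$th quantile regression of $Y_{it}-\tilde\alpha_i$ on $W_{it}$. Set
\[
\hat\zeta(u)=\tfrac12T^{1/4}\{\tilde\beta(u+T^{-1/4})-\tilde\beta(u-T^{-1/4})\},\qquad\hat f_{it}(u)=1/\{W_{it}'\hat\zeta(u)\}.
\]

\step{2}Let $\hat g_{it}(\mathbf b,a)=[\hat f_{it}(\tau_j)(W_{it}'b_j+a_i)]_{j\le J}$. For an array of vectors $v_{it}\in\R^J$, let $\hat\sL v$ be the $\mathbf b$-component of the solution to the generalized least squares problem
\[
\min_{\mathbf b\in\mathcal B,\ a\in\R^N}\ \sum_{i,t}\|v_{it}-\hat g_{it}(\mathbf b,a)\|_\Gamma^2 .
\]
Put $\psi_{it}(\mathbf b)=[\psi_{it}(\tau_j,b_j,b^\circ)]_{j\le J}$. Start from $b_j=\tilde\beta(\tau_j)$, with the intercept at level $1/2$ set to zero, and repeat the update
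\begin{equation}\label{eq:update}
\mathbf b\leftarrow\mathbf b+\hat\sL\psi(\mathbf b)
\end{equation}
$\lceil\log T\rceil$ times. Call the result $\hat{\mathbf b}$ and set $\hat\beta(\tau_j)=\hat b_j$.

\step{3}For a level $\tau$ off the grid, let $\tau_k$ be a nearest grid point and let $\hat\Sigma(\tau)$ be $\Sigma(\tau)$ with $\hat f_{it}$ in place of $f_{it}$. Start from $\tilde\beta(\tau)$ and define $\hat\beta(\tau)$ as the result of $\lceil\log T\rceil$ updates
\begin{equation}\label{eq:off}
b\leftarrow b+\hat\Sigma(\tau)^{-1}\avg W_{it}\{\psi_{it}(\tau,b,\hat b^\circ)-\psi_{it}(\tau_k,\hat b_k,\hat b^\circ)\}.
\end{equation}
On any compact interval of levels, these steps are well defined with probability tending to one. On the remaining event the estimator may be defined arbitrarily.

\rem{2}The choice of $\Psi$ comes from the multilinear function
\begin{equation}\label{eq:G}
G(z)=\frac1\pi\int_{-1}^1\frac{\chi(v)}v\,\mathrm{Im}\prod_{s=1}^m(1+\ii v\nu z_s)\,dv,\qquad z\in[-1,1]^m .
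\end{equation}
At a vector of signs with sum $S$ it equals $\Psi(S)$. Hence, if the signs are independent with means $z_s$, then $\Ex\Psi(S)=G(z)$ exactly, even when these means differ. The sampling noise in the ranks thus disappears from the mean of the score. What remains is a smoothing error of order $(T\log T)^{-(q+1)/2}$, by Lemma \ref{lem:mean}. \qed

\rem{3}Step 1 is Canay's estimator with a median regression in place of the within regression. The later steps involve only ranking and linear least squares, and the $T$ values of $\Psi$ are computed once. The order $q$ is not an input. \qed

\subsection{Consistency}

Let $\Lambda_J=1+\sup\{\|\dot\beta(u)\|:1/(3J)\le u\le1-1/(3J)\}$.

\begin{ass}\label{a2}
(i) $T\to\infty$, $J\to\infty$ and $\log(J\Lambda_J)=o(\log T)$.\\
(ii) $NJ^2=o\{T^q(\log T)^{q+1}\}$.
\end{ass}

Whenever $N=o\{T^q(\log T)^{q+1}\}$, Assumption \ref{a2} holds if $J$ grows slowly enough. For the explicit choice $J\asymp\sqrt{\log T}$, it holds if $N=o\{(T\log T)^q\}$ and $\log(1+\|\dot\beta(u)\|)=o(\{u(1-u)\}^{-2})$ at the endpoints. This allows all Pareto-type tails, as well as some laws with no finite moment of any positive order. The number of individuals may stay bounded.

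\begin{thm}\label{thm:pilot}
Under Assumptions \ref{a1} and \ref{a2}, with probability tending to one,
\[
\sup_{\tau_1\le u\le\tau_J}\|\tilde\beta(u)-\beta(u)\|\le T^{-1/2+o(1)},\qquad\sup_{\tau_1\le u\le\tau_J}\|\hat\zeta(u)-\dot\beta(u)\|\le T^{-1/4+o(1)}.
\]
\end{thm}

These rates can be far from $n^{-1/2}$, which is why the updates are iterated.

\subsection{Asymptotic Distribution}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\cT\subset(0,1)$ be a compact interval. Then
\[
\sqrt{NT}\,\{\hat\beta(\cdot)-\beta(\cdot)\}\ \Rightarrow\ \mathbb G(\cdot)\quad\text{in }\ell^\infty(\cT)^{d+1},
\]
where $\mathbb G$ is a centered continuous Gaussian process with covariance kernel $\cK$. For every $M$ and every sequence $(h_n,a_n)\in\cH_M$, the process $\sqrt n(\hat\beta-\beta-h_n/\sqrt n)$ has the same limit under $P_{h_n,a_n}$. Consequently $\hat\vartheta=\ell(\hat\beta)$ attains equality in Theorem \ref{thm:lower}, for every $\ell$ and every bounded continuous loss allowed there.
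\end{thm}

\subsection{Inference}

Define the matrix $\hat H$ on $\mathcal B$ by $\mathbf b'\hat H\mathbf b=\min_an^{-1}\sum_{i,t}\|\hat g_{it}(\mathbf b,a)\|_\Gamma^2$. Draw a vector from $\mathcal N(0,\hat H^{-1})$, and let $\mathbb G^*$ be the linear interpolant of its blocks over the grid.

\begin{prop}\label{prop:inf}
Under the conditions of Theorem \ref{thm:main}, the conditional covariance kernel of $\mathbb G^*$ converges in probability to $\cK$. The conditional law of $\mathbb G^*$ on $\cT$ converges weakly in probability to that of $\mathbb G$.
\end{prop}

This gives standard errors. The conditional quantiles of $\sup_{\cT}|\mathbb G^*_k|$ give uniform confidence bands for any slope $\beta_k(\cdot)$. No separate bias correction is required.

\section{Comparison of Asymptotic Variances}

Let $\bar X$ be the overall mean of the regressors and $\mathbf B=n^{-1}\sum_{i,t}(X_{it}-\bar X)(X_{it}-\bar X)'$. Let $V^*$, $V^{CH}$ and $V^{FE}$ be the slope blocks of $\cK_n(\tau,\tau)$, $n^{-1}\sum_{i,t}\mathrm{Var}(\varphi_{it}^{CH})$ and $n^{-1}\sum_{i,t}\mathrm{Var}(\varphi_{it}^{FE})$. Statements about $V^{CH}$ presuppose finite error variances.

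\begin{prop}\label{prop:comp}
Let Assumption \ref{a1} hold.\\
(i) $V^{CH}-V^*$ and $V^{FE}-V^*$ are positive semidefinite.\\
(ii) Suppose the slopes do not depend on $u$, so that $f$ and $I$ do not depend on $x$, and let $\sigma^2=\mathrm{Var}(e_{it})$. Then $V^*$, $V^{CH}$ and $V^{FE}$ equal \eqref{eq:loc} with $v=1/I$, $v=\sigma^2$ and $v=\tau(1-\tau)/f(\tau)^2$, respectively. In particular,
\[
V^{CH}-V^*=(\sigma^2-1/I)(\mathbf B_w^{-1}-\mathbf B^{-1}).
\]
\end{prop}

Recall that $\sigma^2I\ge1$, with equality only for normal errors. So in this model, if the regressors have any between variation, the two-step estimator is efficient only under normality. For Student errors with $k$ degrees of freedom, $1/I=(k+3)/(k+1)$ and $\sigma^2=k/(k-2)$, and the loss is unbounded as $k\downarrow2$. Table \ref{tab} evaluates the formulas. Its entries are analytical and do not come from simulations.

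\begin{table}[ht]
\centering
\caption{Variance relative to the bound, for $d=1$ and $\mathbf B_w=\mathbf B/5$}\label{tab}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\tau=0.5$}&\multicolumn{2}{c}{$\tau=0.9$}\\
Errors&$V^{CH}/V^*$&$V^{FE}/V^*$&$V^{CH}/V^*$&$V^{FE}/V^*$\\
\midrule
Normal&1.00&1.41&1.00&2.11\\
Laplace&1.80&1.00&1.31&3.46\\
Student(3)&1.76&1.18&1.41&2.94\\
Cauchy&undefined&1.18&undefined&4.62\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have found the efficiency bound for the quantile panel data model with location-shift effects, and an estimator of the coefficient process that attains it. The estimator needs no moments of the errors, and with smooth densities it remains efficient when $N$ is a large power of $T$. The results are asymptotic and use the serial independence of the ranks $U_{it}$. The constants in $\nu$ and in the difference quotient were chosen to simplify the proofs. Their finite sample calibration, and that of $J$, remains to be studied.

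\appendix
\numberwithin{equation}{section}
\section{Proof of the Main Results}

Throughout, $C$ and $c_0$ are positive constants that may change from line to line, $\|\cdot\|_2$ is the $L^2$ norm, and $\cT$ is a compact subinterval of $(0,1)$. We use the following consequences of Assumption \ref{a1}.

The matrix $n^{-1}\sum_{i,t}W_{it}W_{it}'$ has eigenvalues bounded away from zero. The densities $p(\cdot|x)$ are uniformly bounded and Lipschitz, so $f(0+,x)=f(1-,x)=0$. On $[1/(3J),1-1/(3J)]$ we have $c_0/\Lambda_J\le f\le C$, and $f(\cdot,x)$ is $C\Lambda_J$-Lipschitz. As $\mathcal X$ contains $d+1$ affinely independent points and $w'\dot\beta=1/f$, the function $\dot\beta$ is $C\Lambda_J^3$-Lipschitz there. Also $f^\circ_{it}:=f_{it}(1/2)\ge c_0$.

Finally, $I(x)=\|\dot f(\cdot,x)\|_2^2$, and $x\mapsto\dot f(\cdot,x)=-f^2w'\partial_u^2\beta$ is continuous into $L^2(\cT)$ for every $\cT$. By Dini's theorem, $\sup_x\int_{\cT^c}\dot f^2\to0$ as $\cT\uparrow(0,1)$. Hence $\{\dot f(\cdot,x):x\in\mathcal X\}$ is compact in $L^2(0,1)$.

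\subsection{The Bound}

Let $g_{it}(\mathbf b,a)$ be $\hat g_{it}(\mathbf b,a)$ with the true densities, and let $\bar b$ be the linear interpolant of $\mathbf b$ on $[\tau_1,\tau_J]$. Define
\[
\cI_J(\mathbf b,a)=\avg\|g_{it}(\mathbf b,a)\|_\Gamma^2,\qquad V_{n,J}(\ell)=\sup\{\ell(\bar b)^2:\mathbf b\in\mathcal B,\ a\in\R^N,\ \cI_J(\mathbf b,a)\le1\}.
\]

\begin{lemma}\label{lem:info}
Let Assumption \ref{a1} hold.\\
(i) $N^{-1}\sum_ia_i^2+\sup_\cT\|h\|^2+\int_\cT\|\dot h\|^2\le C_\cT\,\cI(h,a)$ on $\cH$. For large $J$ the same holds with $\bar b$ and $\cI_J$ in place of $h$ and $\cI$. Moreover, $\max_j\|b_j\|^2\le C\Lambda_J^2\,\cI_J(\mathbf b,a)$.\\
(ii) $\sup_n|V_{n,J}(\ell)-V_n(\ell)|\to0$ as $J\to\infty$.\\
(iii) For every $\ell$ and $\epsilon>0$ there is an $M$ such that, for all $n$, some $(h,a)\in\cH_M$ has $\cI(h,a)\le1$ and $\ell(h)\ge V_n(\ell)^{1/2}-\epsilon$.
\end{lemma}

\begin{proof}
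(i) Suppose $\cI(h,a)\le1$. Since $|g_{it}(u)|\le\|\dot g_{it}\|_2$,
\[
\avg\{W_{it}'h(u)+a_i\}^2\le\sup_xf(u,x)^{-2}.
\]
Take $u=1/2$. As $h_1(1/2)=0$, the condition on $\mathbf B_w$ gives $\|h(1/2)\|\le C$, and then $N^{-1}\sum_ia_i^2\le C$. The display now gives $\|h(u)\|\le C\sup_xf(u,x)^{-1}$ for all $u$. Next, $W_{it}'\dot h$ is the derivative of $g_{it}/f_{it}$, and $1/f_{it}$ is bounded and Lipschitz on $\cT$. This bounds $\int_\cT\|\dot h\|^2$. The discrete case is identical, with difference quotients in place of derivatives.

(ii) and (iii). Given $(h,a)\in\cH$, put $b_j=h(\tau_j)$. Then $\cI_J(\mathbf b,a)\le\cI(h,a)$ by the Cauchy--Schwarz inequality, and $|\ell(\bar b)-\ell(h)|\le CJ^{-1/2}\cI(h,a)^{1/2}$ by (i). Thus $V_n^{1/2}\le V_{n,J}^{1/2}+CJ^{-1/2}$.

For the converse, fix $\epsilon>0$. Choose $\cT$ containing $1/2$ and the points $u_k$, with $\sup_x\int_{\cT^c}\dot f^2\le\epsilon^2$. Since $1/u$ is not integrable at zero, there is a compactly supported Lipschitz function $\kappa:(0,1)\to[0,1]$ with $\kappa=1$ on $\cT$ and $|\dot\kappa(u)|\le\epsilon/\min(u,1-u)$. Hardy's inequality gives
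\begin{equation}\label{eq:hardy}
\|\dot\kappa g\|_2\le2\epsilon\|\dot g\|_2\quad\text{if }g(0)=g(1)=0 .
\end{equation}
Let $(\mathbf b,a)$ attain $V_{n,J}(\ell)$, with $a$ minimizing $\cI_J(\mathbf b,\cdot)$. For large $J$ put $h=\kappa\bar b$, so that $\ell(h)=\ell(\bar b)$. Let $k_{it}=W_{it}'\bar b+a_i$. Let $\bar g_{it}$ be the linear interpolant of $g_{it}(\mathbf b,a)$ with zero end values, so that $\|\partial_u\bar g_{it}\|_2=\|g_{it}(\mathbf b,a)\|_\Gamma$. Dropping the subscripts,
\[
f\,(W'h+a)=\kappa\bar g+(1-\kappa)fa+\kappa(fk-\bar g).
\]
By \eqref{eq:hardy}, the derivatives of the first two terms have norms at most $(1+2\epsilon)\|\partial_u\bar g\|_2$ and $C\epsilon|a|$. For the third term, let $f^*$ be the average of $\dot f$ over each grid cell. On $[\tau_j,\tau_{j+1}]$,
\[
\partial_u(fk-\bar g)=\{f-f(\tau_j)\}\dot k+(\dot f-f^*)k+f^*\{k-k(\tau_{j+1})\}.
\]
By compactness, $\|\dot f-f^*\|_2\to0$ uniformly in $x$. Apply (i) on an interval that contains the support of $\kappa$ in its interior. The squared $L^2$ norm of the last display over the cells meeting that support, averaged over $(i,t)$, then tends to zero uniformly in $n$. The same holds for $fk-\bar g$ itself, because it vanishes on the grid. Therefore $\cI(h,a)^{1/2}\le1+C\epsilon+o(1)$ as $J\to\infty$, uniformly in $n$.

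For fixed $J$ and $\epsilon$, $h$ lies in a bounded subset of a finite-dimensional space that does not depend on $n$. Approximate a basis of this space in the Sobolev space $H^1$ by smooth functions with a common compact support and with $h_1(1/2)=0$. This can be done so that $\ell(h)$ and $\cI(h,a)^{1/2}$ change by at most $\epsilon$, which proves (ii). Each $a_i$ is a least squares coefficient on the vectors $[f_{it}(\tau_j)]_j$, $t\le T$, whose $\Gamma$-norms are at least $f^\circ_{it}\ge c_0$. So $\max_i|a_i|$ is bounded for fixed $J$, and rescaling $(h,a)$ gives (iii).
\end{proof}

\begin{lemma}\label{lem:lan}
Under Assumption \ref{a1}, for any sequence $(h,a)\in\cH_M$ the scores $\sco_{it}$ are uniformly square integrable, and under $P_{0,0}$
\[
\log\frac{dP_{h,a}}{dP_{0,0}}=\frac1{\sqrt n}\sum_{i,t}\sco_{it}-\frac12\cI(h,a)+o_P(1).
\]
\end{lemma}

\begin{proof}
The first claim follows from the compactness of $\{\dot f(\cdot,x)\}$. Let $\phi_x=p(\cdot|x)^{1/2}$, which lies in $H^1(\R)$ and has $\|\partial_y\phi_x\|_2^2=I(x)/4$. If $x_j\to x$, the corresponding laws converge weakly. Their densities are equi-Lipschitz and so converge pointwise, and Scheff\'e's theorem gives $\phi_{x_j}\to\phi_x$ in $L^2$. The $H^1$ norms also converge, so the convergence holds in $H^1$. Thus $\{\phi_x\}$ is compact in $H^1(\R)$.

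The perturbation replaces $e_{it}$ by $e_{it}+\delta k(e_{it})$, where $\delta=n^{-1/2}$ and $k(y)=W_{it}'h(F_{it}(y))+a_i$. Both $k$ and $\partial_yk$ are bounded and Lipschitz, uniformly over $\cH_M$. Let $\iota$ be the inverse of $y\mapsto y+\delta k(y)$, and put $\phi^\delta=(\phi\circ\iota)(\partial_y\iota)^{1/2}$. Consider the linear maps
\[
\phi\mapsto(\phi^\delta-\phi)/\delta+k\,\partial_y\phi+\tfrac12\phi\,\partial_yk .
\]
They are uniformly bounded from $H^1$ to $L^2$, since $|\iota(y)-y|+|\partial_y\iota-1|\le C\delta$. At each smooth compactly supported $\phi$ they are $O(\delta)$. Hence they tend to zero uniformly on $\{\phi_x\}$. This is differentiability in quadratic mean, uniformly in $(i,t)$, with score $-k\,\partial_yp_{it}/p_{it}-\partial_yk=\sco_{it}$. Given uniform square integrability, the proof of Theorem 7.2 in \cite{vdv} applies to this independent array and yields the expansion.
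\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
\begin{proof}
We may assume $V(\ell)>0$. Fix $0<v<V(\ell)^{1/2}$. By Lemma \ref{lem:info}(iii), for large $n$ there are $(h_n,a_n)$ in a fixed $\cH_M$ with $\ell(h_n)=v$ and $\cI(h_n,a_n)\le1$. Since $\min_xI(x)>0$, adding a bounded common constant to the coordinates of $a_n$ makes $\cI(h_n,a_n)=1$. By Lemma \ref{lem:lan} and Lindeberg's theorem, the family $\{P_{\theta h_n,\theta a_n}:\theta\in\R\}$ is locally asymptotically normal with unit information. In this family the target equals $\ell(\beta)+\theta v/\sqrt n$.

The local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} states that, in such a family, the supremum over finite sets of $\theta$ of the limit inferior of the maximal risk is at least $\Ex\mathcal L(vZ)$. Each finite set corresponds to perturbations in some $\cH_{M'}$. Let $v\uparrow V(\ell)^{1/2}$ and apply Fatou's lemma.
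\end{proof}

\subsection{The Debiased Rank Scores}

In this subsection and the next, Assumptions \ref{a1} and \ref{a2} hold and $T$ is large, so that $N\le T^{q+1}$. The estimator does not depend on the $\alpha_i$, and we set them to zero. Put
\[
\eta=1/100,\qquad\omega=m\nu\asymp(T\log T)^{1/2},\qquad\bar y=T^{-1/2+2\eta}.
\]
Then $\nu\le T^{-1/2+\eta}$, and Assumption \ref{a2}(ii) says that $J\omega^{-q-1}=o(n^{-1/2})$. Define also
\[
\lambda_i=2\sum_sf_{is}^\circ,\qquad\tilde W_i=\frac2{\lambda_i}\sum_sf^\circ_{is}W_{is},\qquad\Delta_i=\frac2{\lambda_i}\sum_s\xi_{is}(1/2),
\]
and note that $\lambda_i\asymp T$. A quantity is \emph{negligible} if it is $O(T^{-k})$ for every $k$. A nonrandom family $\mathcal C$ of arrays $c=(c_{it})$ is \emph{small} if $|c_{it}|\le1$ and, for each $k$, it is covered by $\exp(T^{o(1)})$ sup-norm balls of radius $T^{-k}$. All bounds are uniform in $i$ and $t$. Almost surely, for every $i$ and $b$, at most $d+1$ of the residuals $e_{it}-W_{it}'b$ vanish. Ties therefore change an individual's counts by $O(1)$.

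\begin{lemma}\label{lem:conc}
Let $\mathcal C$ be small. Let $R(c,b)=\sum c_{it}[\one\{e_{it}\le W_{it}'b\}-F_{it}(W_{it}'b)]$, where the sum runs either over one individual ($n_*=T$) or over the panel ($n_*=n$). Outside an event of negligible probability, determined by the observations in the sum,
\[
|R(c,b)|\le T^\eta\sqrt{n_*},\qquad|R(c,b)-R(c,\tilde b)|\le T^\eta\Big(1+\sqrt{n_*\|b-\tilde b\|}\Big)
\]
for all $c\in\mathcal C$ and $\|b\|,\|\tilde b\|\le2T$.
\end{lemma}

\begin{proof}
Taking positive and negative parts, we may assume $c\ge0$. Replacing $c$ by a member of a $1/n_*$-net changes $R$ by $O(1)$. There is a grid of $T^{O(1)}$ points such that each $b$ has grid points $b^\pm$ within $C/n_*$ with $w'b^-\le w'b\le w'b^+$ on $\mathcal X$. By monotonicity and boundedness of the densities, $R(c,b^-)-C\le R(c,b)\le R(c,b^+)+C$. The variances of $R(c,b)$ and $R(c,b)-R(c,\tilde b)$ are at most $n_*$ and $Cn_*\|b-\tilde b\|$. By Bernstein's inequality, each of them exceeds a given small multiple of its stated bound with probability at most $2\exp(-c_0T^\eta)$. Take a union bound over the net and the pairs of grid points.
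\end{proof}

Let $K(r)=\pi^{-1}\int\chi(v)v^{-1}\sin(vr)\,dv$ and, for $j\ge1$, let $k_j(r)=\pi^{-1}\int\chi(v)v^{j-1}e^{\ii vr}dv$. Each $k_j$ is a Schwartz function. Since $\chi=1$ near zero, its moments of order $j$ and higher vanish. The function $K$ is odd, its derivative is $k_1$, and $\int k_1=2$. Hence $K-\sgn$ decreases faster than any power, and integration by parts shows that all its moments vanish.

\begin{lemma}\label{lem:G}
For $z\in[-1,1]^m$ write $z_+=\sum_sz_s$. For every $k$,
\begin{equation}\label{eq:Gb}
|G(z)-\sgn z_+|+\nu^{-1}|\partial_sG(z)|\le C_k\,e^{\nu^2\|z\|^2}(1+\nu|z_+|)^{-k}.
\end{equation}
If $\nu\|z\|\le1$, then $\partial_sG(z)=\nu\{k_1(\nu(z_+-z_s))+O(\nu^2\|z\|^2)\}$.
\end{lemma}

\begin{proof}
Write $\prod_s(1+\ii v\nu z_s)=e^{\ii v\nu z_+}Q(v)$. We have $|\log(1+x)-x|\le\frac23|x|^2$ for complex $|x|\le1/4$, so $|\log Q(v)|\le\nu^2\|z\|^2$ for complex $|v|\le6/5$. Also $Q(0)=1$. By Cauchy's estimates, every derivative of $Q$ and of $(Q-1)/v$ is $O(e^{\nu^2\|z\|^2})$ on $[-1,1]$. Now
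\[
G(z)=K(\nu z_+)+\frac1\pi\,\mathrm{Im}\int\chi(v)e^{\ii v\nu z_+}\frac{Q(v)-1}v\,dv ,
\]
and repeated integration by parts bounds the first term of \eqref{eq:Gb}. The same argument applies to $\partial_sG(z)=(\nu/\pi)\,\mathrm{Re}\int\chi(v)\prod_{r\ne s}(1+\ii v\nu z_r)\,dv$. The last claim follows from $Q=1+O(\nu^2\|z\|^2)$, applied to this product.
\end{proof}

Note that $e^{\nu^2\|z\|^2}\le T^{1/10}$. Extend $\Psi$ to $[-m,m]$ by linear interpolation. It is odd, and Lemma \ref{lem:G} at vectors of signs shows that
\begin{equation}\label{eq:Psib}
|\Psi(S)-\sgn S|\le C_kT^{1/10}(1+\nu|S|)^{-k},\qquad|\Psi(S)-\Psi(\tilde S)|\le C\nu T^{1/10}|S-\tilde S|.
\end{equation}

\begin{lemma}\label{lem:mean}
Uniformly in $b\in\R^{d+1}$ and $\|\delta\|\le T^{-1/2+\eta}$,
\[
\Ex\big[\Psi(S_{it}(b,\beta^\circ+\delta))-\sgn(e_{it}-W_{it}'b)\big]=2p_{it}(W_{it}'b)\,\tilde W_i'\delta+O(\omega^{-q-1}+T^{-2/5}\|\delta\|).
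\]
\end{lemma}

\begin{proof}
Drop the index $i$. Let $p_*(y)=p_t(W_t'b+y)$, and for $s\ne t$ let $z_s(y)=2F_s(W_s'(\beta^\circ+\delta)+y)-1$. Conditioning on $e_t$ and using Remark 2, the left side equals
\[
\mu(\delta)=\int\{G(z(y))-\sgn y\}\,p_*(y)\,dy .
\]

\step{1}We first study the gradient,
\[
\nabla\mu(\delta)=2\sum_{s\ne t}W_s\int\partial_sG(z(y))\,p_s(W_s'(\beta^\circ+\delta)+y)\,p_*(y)\,dy .
\]
For $|y|>\bar y$ we have $\nu|z_+|\ge c_0T^{2\eta}$, so this region is negligible by \eqref{eq:Gb}. For $|y|\le\bar y$ we have $z_s=2f_s^\circ(y+W_s'\delta)+O(\bar y^2)$. Hence $\nu^2\|z\|^2=O(T^{-1+5\eta})$ and $\nu(z_+-z_s)=\nu\lambda(y+\tilde W'\delta)+O(T^{-1/2+5\eta})$. By Lemma \ref{lem:G} the integrand equals
\[
\nu\big\{k_1(\nu\lambda(y+\tilde W'\delta))\,f_s^\circ\,p_*(0)+O(T^{-1/2+5\eta})\big\}.
\]
Its integral over $|y|\le\bar y$ is $2f_s^\circ p_*(0)/\lambda+O(T^{-3/2+8\eta})$. Summing over $s$ gives $\nabla\mu(\delta)=2p_*(0)\tilde W+O(T^{-2/5})$. It remains to prove that $\mu(0)=O(\omega^{-q-1})$.

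\step{2}Let $\delta=0$ and $y_0=T^\eta/\omega$. Every $z_s(y)$ now has the sign of $y$, and $c_0\min(|y|,1)\le|z_s(y)|\le C|y|$. By \eqref{eq:Gb}, the region $|y|>y_0$ is negligible. Taylor's theorem gives polynomials $P_*$ and $P_s$, of bounded degree and with bounded coefficients, such that
\[
p_*(y)=P_*(y)+O(|y|^q),\qquad z_s(y)=yP_s(y)+O(|y|^{q+1}),\qquad P_s(0)=2f_s^\circ .
\]
Put $\tilde z_s(y)=yP_s(y)$. For $|y|\le y_0$, every point $z$ on the segment from $z(y)$ to $\tilde z(y)$ has $\nu\|z\|\le1$ and $\nu z_+\sgn y\ge c_0\omega|y|$. By \eqref{eq:Gb}, replacing $z$ by $\tilde z$ and $p_*$ by $P_*$ changes the integral over $|y|\le y_0$ by at most
\[
C\int(\omega|y|^{q+1}+|y|^q)(1+\omega|y|)^{-q-3}dy=O(\omega^{-q-1}).
\]

\step{3}We show that $\int_{|y|\le y_0}\{G(\tilde z(y))-\sgn y\}P_*(y)\,dy$ is negligible. Let $\bar P=m^{-1}\sum_{s\ne t}P_s(0)$, which lies in $[c_0,C]$, and define
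\[
A(x,y)=e^{-\ii x\bar P}\prod_{s\ne t}\{1+\ii xP_s(y)/m\}.
\]
On the complex polydisc $|x|\le T^{1/4}$, $|y|\le T^{-1/4}$ we have $\log A=O(|xy|+|x|^2/m)=O(1)$. Also $A(0,y)=1$. So the Taylor coefficients of $A-1$ satisfy $A_{0j'}=0$ and $|A_{jj'}|\le CT^{(j'-j)/4}$.

With $r=\omega y$, the product in \eqref{eq:G} at $\tilde z(y)$ is $e^{\ii vr\bar P}A(vr,r/\omega)$. For $|r|\le T^\eta$, both arguments of $A$ are smaller than the radii of the polydisc by a factor $O(T^{-1/4+\eta})$. For any $k$, truncating the series of $(A-1)/x$ at a sufficiently high fixed degree therefore gives
\[
G(\tilde z(y))-\sgn y=K(\bar Pr)-\sgn r+\mathrm{Im}\sum_{j\ge1,\,j'\ge0}A_{jj'}\,\omega^{-j'}r^{j+j'}k_j(\bar Pr)+O(T^{-k}).
\]
The sum is finite and its coefficients $A_{jj'}\omega^{-j'}$ are bounded. Multiply by the polynomial $P_*(r/\omega)$. By the moment properties of $K-\sgn$ and $k_j$, the main terms integrate to zero over $r\in\R$, and their integrals over $|r|>T^\eta$ are negligible. As $k$ is arbitrary, the claim follows.
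\end{proof}

\begin{lemma}\label{lem:exp}
Let $\mathcal C$ be small. Uniformly in $c\in\mathcal C$, $\tau\in(0,1)$, $\|b\|\le T$ and $\|\delta\|\le T^{-1/2+\eta}$,
\begin{multline*}
\avg c_{it}\psi_{it}(\tau,b,\beta^\circ+\delta)=\avg c_{it}\big[\tau-\one\{e_{it}\le W_{it}'b\}-p_{it}(W_{it}'b)(\Delta_i-\tilde W_i'\delta)\big]\\
+O_P(n^{-1/2}T^{-1/12})+O\Big(T^{-2/5}\|\delta\|+\omega^{-q-1}\avg|c_{it}|\Big).
\end{multline*}
\end{lemma}

\begin{proof}
Put $r_{it}=e_{it}-W_{it}'b$. The difference between the two averages in the first line is $(2n)^{-1}\sum_iD_i$, where
\[
D_i=\sum_tc_{it}\big[\Psi(S_{it})-\sgn r_{it}+2p_{it}(W_{it}'b)(\Delta_i-\tilde W_i'\delta)\big].
\]
Since $\Ex\Delta_i=0$, Lemma \ref{lem:mean} shows that $n^{-1}\sum_i\Ex D_i$ is bounded by the last term in the statement. It remains to bound $\sum_i(D_i-\Ex D_i)$.

\step{1}Let $E_i$ be the event on which Lemma \ref{lem:conc} holds for individual $i$, with the array of ones added to $\mathcal C$. We claim that $\sup|D_i|\le CT^{2/5}$ on $E_i$. Drop the index $i$ and put $\Delta^*=\Delta-\tilde W'\delta$, which is $O(T^{-1/2+\eta})=o(\bar y)$. The function
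\[
S(y)=\sum_{s=1}^T\sgn\{y-e_s+W_s'(\beta^\circ+\delta)\}
\]
is nondecreasing, and $|S_t-S(r_t)|\le1$. Lemma \ref{lem:conc} and the Lipschitz property of the densities give
\[
S(y)=\lambda(y-\Delta^*)+O(T^{1/4+2\eta}),\qquad|y|\le\bar y .
\]
By monotonicity and \eqref{eq:Psib}, $\Psi(S_t)-\sgn r_t$ is negligible unless $r_t\in(-\bar y,\bar y]$. By Lemma \ref{lem:conc}, $O(T^{1/2+2\eta})$ residuals lie in this interval. For each of them, replacing $S_t$ by $\lambda(r_t-\Delta^*)$ changes $\Psi$ by $O(\nu T^{1/10}T^{1/4+2\eta})$. As $1/4+1/10+5\eta=2/5$,
\[
\sum_tc_t\{\Psi(S_t)-\sgn r_t\}=\sum_tc_t\Phi(r_t)+O(T^{2/5}),
\]
where $\Phi(y)=\{\Psi(\lambda(y-\Delta^*))-\sgn y\}\one\{-\bar y<y\le\bar y\}$.

The function $\Phi$ is $O(T^{1/10})$ and has total variation $O(T^{1/10+3\eta})$. By Lemma \ref{lem:conc}, the centered process $y\mapsto\sum_tc_t[\one\{r_t\le y\}-F_t(W_t'b+y)]$ oscillates by $O(T^{1/4+2\eta})$ on $[-\bar y,\bar y]$. Pathwise integration by parts gives
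\[
\sum_tc_t\Phi(r_t)=\sum_tc_t\int\Phi(y)\,p_t(W_t'b+y)\,dy+O(T^{2/5})=\sum_tc_tp_t(W_t'b)\int\Phi+O(T^{2/5}).
\]
Since $\Psi$ is odd, $\int\Phi=-\int_{\bar y-\Delta^*}^{\bar y+\Delta^*}\Psi(\lambda y)\,dy$. By \eqref{eq:Psib} this is $-2\Delta^*$ up to a negligible error, which proves the claim.

\step{2}We always have $|D_i|\le CT^{11/10}$, and $P(E_i^c)$ is negligible. So we may replace $D_i$ by $D_i\one_{E_i}$, and these processes are independent over $i$. Given the data, the signs that enter the $D_i$ are those of at most $NT^2$ affine functions of $(b,\delta)\in\R^{2d+2}$. They form $T^{O(1)}$ patterns. For a given pattern, $D_i$ is $T^{O(1)}$-Lipschitz in $(c,b,\delta)$. Hence the set of vectors $(D_i\one_{E_i})_{i\le N}$ contains a sup-norm $1/N$-net of $\exp(T^{o(1)})$ points. Symmetrization and Hoeffding's maximal inequality give
\[
\Ex\sup\Big|\sum_i\big(D_i\one_{E_i}-\Ex[D_i\one_{E_i}]\big)\Big|\le\sqrt N\,T^{2/5+o(1)}.
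\]
After division by $n$ this is $n^{-1/2}T^{-1/10+o(1)}$.
\end{proof}

\subsection{The Estimator}

\noindent\textbf{Proof of Theorem \ref{thm:pilot}:}
\begin{proof}
Let $\epsilon=T^{-1/2}\log T$. By the Vapnik--Chervonenkis inequality for independent observations and a union bound over $i$, with probability tending to one,
\[
\max_i\sup_{b\in\R^{d+1}}\Big\|\frac1T\sum_tW_{it}[\one\{e_{it}\le W_{it}'b\}-F_{it}(W_{it}'b)]\Big\|\le\epsilon .
\]
Work on this event. Let $\delta$ be the error in the slopes of the median regression, let $y_{it}=\tilde\alpha_i+X_{it}'\delta$, and let $q_{it}=F_{it}(W_{it}'\beta^\circ+y_{it})-1/2$. The subgradient conditions and the bound on ties give
\[
\max_i\Big|\frac1T\sum_tq_{it}\Big|\le C\epsilon,\qquad\Big\|\avg X_{it}q_{it}\Big\|\le C\epsilon .
\]
Since $q_{it}\sgn y_{it}\ge c_0\min(|y_{it}|,1)$, the first bound implies $\max_i|\tilde\alpha_i|\le C(\|\delta\|+\epsilon)$. Both bounds and the condition on $\mathbf B_w$ then yield
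\[
\frac{c_0\|\delta\|^2}{1+\|\delta\|}\le\avg y_{it}q_{it}\le C\epsilon(\|\delta\|+\epsilon).
\]
Hence $\|\delta\|+\max_i|\tilde\alpha_i|\le C\epsilon$.

Now let $1/(3J)\le u\le1-1/(3J)$. Redefine $\delta=\tilde\beta(u)-\beta(u)$, $y_{it}=W_{it}'\delta$ and $q_{it}=F_{it}(W_{it}'\tilde\beta(u))-u$. The subgradient condition and the bound on $\tilde\alpha_i$ give $\|n^{-1}\sum W_{it}q_{it}\|\le C\epsilon$. Also $q_{it}\sgn y_{it}\ge c_0\Lambda_J^{-2}\min(|y_{it}|,1)$. Taking the inner product with $\delta$ gives $\|\delta\|/(1+\|\delta\|)\le C\Lambda_J^2\epsilon$, which proves the first claim. It follows that $\|\hat\zeta(u)-\dot\beta(u)\|\le C(\Lambda_J^2\epsilon T^{1/4}+\Lambda_J^3T^{-1/4})$ on $[\tau_1,\tau_J]$, which proves the second.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:inf}:}
\begin{proof}
We may assume that $1/2\in\cT$. Bounds at grid points are applied on a slightly larger interval when needed.

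\step{1}We begin with the least squares weights. Let $\mathcal Z$ be the set of $\zeta=(\zeta_j)$ with $\max_j\|\zeta_j-\dot\beta(\tau_j)\|\le T^{-1/5}$. By Theorem \ref{thm:pilot}, it contains $(\hat\zeta(\tau_j))_j$ with probability tending to one. For $\zeta\in\mathcal Z$ put $\mathbf f_{it}=[1/(W_{it}'\zeta_j)]_j$, and let $\mathbf D_{it}$ be the matrix of the map $\mathbf b\mapsto[W_{it}'b_j/(W_{it}'\zeta_j)]_j$ on $\mathcal B$. Profiling out $a$ shows that the least squares operator is $\sL_\zeta v=n^{-1}\sum_{i,t}\mathbf C_{it}v_{it}$, where
\begin{gather*}
\tilde{\mathbf D}_{it}=\mathbf D_{it}-\mathbf f_{it}\,\frac{\sum_s\mathbf f_{is}'\Gamma^{-1}\mathbf D_{is}}{\sum_s\mathbf f_{is}'\Gamma^{-1}\mathbf f_{is}},\\
H_\zeta=\avg\tilde{\mathbf D}_{it}'\Gamma^{-1}\tilde{\mathbf D}_{it},\qquad\mathbf C_{it}=H_\zeta^{-1}\tilde{\mathbf D}_{it}'\Gamma^{-1}.
\end{gather*}
These matrices satisfy
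\begin{equation}\label{eq:id}
\sum_t\mathbf C_{it}\mathbf f_{it}=0\ \text{ for each }i,\qquad\avg\mathbf C_{it}\mathbf D_{it}=\mathrm{Id},\qquad\avg\mathbf C_{it}\Gamma\mathbf C_{it}'=H_\zeta^{-1}.
\end{equation}
Write $\sL_0$ and $H_0$ for the values at $\zeta_j=\dot\beta(\tau_j)$.

The bounds on $\|b_j\|$ in Lemma \ref{lem:info}(i) use only lower bounds on the densities, so they hold for every $\zeta\in\mathcal Z$. Thus $\|H_\zeta^{-1}\|\le CJ\Lambda_J^2$, and the diagonal entries of $H_\zeta^{-1}$ at levels in $\cT$ are bounded. The eigenvalues of $\Gamma$ lie between $1/\{4(J+1)\}$ and $J$. By the formulas above, $\mathbf C_{it}$ and $H_\zeta^{-1}$ are bounded by $T^{o(1)}$ and are $T^{o(1)}$-Lipschitz in $\zeta$. If $\mathbf c_{it}'$ is a row of $\mathbf C_{it}$ that belongs to a level in $\cT$, then \eqref{eq:id} gives
\begin{equation}\label{eq:l1}
\avg\|\mathbf c_{it}\|_1\le2(J+1)\Big(\avg\mathbf c_{it}'\Gamma\mathbf c_{it}\Big)^{1/2}\le CJ .
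\end{equation}

\step{2}Next we analyze the update \eqref{eq:update}. Let $\boldsymbol\beta=(\beta(\tau_j))_j$ and $\xi_{it}=[\xi_{it}(\tau_j)]_j$. Consider $\zeta\in\mathcal Z$ and $\mathbf b\in\mathcal B$ with $\|\mathbf b-\boldsymbol\beta\|\le T^{-1/2+\eta}$, and put $\delta=b^\circ-\beta^\circ$. The arrays of weights used below are $T^{O(1)}$-Lipschitz functions of $(\zeta,\mathbf b)$, which has dimension $O(J)$. After division by a bound on their entries, they form small families. Applying Lemma \ref{lem:exp} to each entry of $\mathbf C_{it}$ gives $\sL_\zeta\psi(\mathbf b)=\mathrm{I}-\mathrm{II}$ plus the remainders of that lemma, where
\begin{gather*}
\mathrm I=\avg\mathbf C_{it}\big[\tau_j-\one\{e_{it}\le W_{it}'b_j\}\big]_j,\\
\mathrm{II}=\frac1N\sum_i\mathbf p_i(\Delta_i-\tilde W_i'\delta),\qquad\mathbf p_i=\frac1T\sum_t\mathbf C_{it}\big[p_{it}(W_{it}'b_j)\big]_j .
\end{gather*}
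We have $p_{it}(W_{it}'b_j)-1/(W_{it}'\zeta_j)=O(T^{-1/5})$, so the first identity in \eqref{eq:id} gives $\|\mathbf p_i\|\le T^{-1/5+o(1)}$. The term $N^{-1}\sum_i\mathbf p_i\Delta_i$ is a panel average of the $\xi_{is}(1/2)$ with weights of this size. By Lemma \ref{lem:conc},
\[
\|\mathrm{II}\|\le T^{-1/6}(n^{-1/2}+\|\delta\|).
\]
The increment bound of Lemma \ref{lem:conc} gives
\[
\mathrm I=\sL_\zeta\xi-\avg\mathbf C_{it}\big[F_{it}(W_{it}'b_j)-\tau_j\big]_j+O(T^{-1/6}n^{-1/2}).
\]
By the second identity in \eqref{eq:id}, the average equals $\mathbf b-\boldsymbol\beta+O(T^{-1/6}\|\mathbf b-\boldsymbol\beta\|)$. The weights of $\sL_\zeta-\sL_0$ are at most $T^{-1/5+o(1)}$, so Lemma \ref{lem:conc} also gives $\|\sL_\zeta\xi-\sL_0\xi\|\le T^{-1/6}n^{-1/2}$.

Altogether, with probability tending to one and uniformly in $(\zeta,\mathbf b)$,
\begin{equation}\label{eq:contr}
\mathbf b+\sL_\zeta\psi(\mathbf b)-\boldsymbol\beta=\sL_0\xi+\varrho_1+\varrho_2,\qquad\|\varrho_1\|\le T^{-1/20}(\|\mathbf b-\boldsymbol\beta\|+n^{-1/2}).
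\end{equation}
Here $\varrho_2$ collects the terms in $\omega^{-q-1}$, and $\|\varrho_2\|\le T^{o(1)}n^{-1/2}$. By \eqref{eq:l1}, its coordinates at levels in $\cT$ are $O(J\omega^{-q-1})=o(n^{-1/2})$.

Since $n\Ex\|\sL_0\xi\|^2=\mathrm{tr}\,H_0^{-1}\le T^{o(1)}$, we also have $\|\sL_0\xi\|\le T^{o(1)}n^{-1/2}$ with probability tending to one. The starting value lies in the ball of radius $T^{-1/2+\eta}$ by Theorem \ref{thm:pilot}, and by \eqref{eq:contr} all iterates remain there. Because $n\le T^{q+2}$, the error before the last update is at most $T^{o(1)}n^{-1/2}$. The last update then gives
\begin{equation}\label{eq:grid}
\max_{j:\,\tau_j\in\cT}\big\|\sqrt n\{\hat b_j-\beta(\tau_j)\}-\mathbb G_n(\tau_j)\big\|=o_P(1),
\end{equation}
where $\mathbb G_n$ is the linear interpolant of $\sqrt n\,\sL_0\xi$.

\step{3}We show that $\mathbb G_n\Rightarrow\mathbb G$. By \eqref{eq:id}, $\sqrt n\,\sL_0\xi$ has covariance $H_0^{-1}$. Hence $\mathrm{Var}\,\ell(\mathbb G_n)=V_{n,J}(\ell)$, which tends to $V(\ell)$ by Lemma \ref{lem:info}(ii). The summands are independent and bounded by $T^{o(1)}n^{-1/2}$, so Lindeberg's theorem gives the finite-dimensional limits. For distinct grid points in $\cT$, Lemma \ref{lem:info}(i) bounds the variance of an increment by $C|\tau_j-\tau_k|$. Therefore
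\[
\Ex\|\mathbb G_n(\tau_j)-\mathbb G_n(\tau_k)\|^4\le C|\tau_j-\tau_k|^2+T^{o(1)}n^{-1}|\tau_j-\tau_k|\le C|\tau_j-\tau_k|^2,
\]
where we used $|\tau_j-\tau_k|\ge1/(J+1)$. This bound extends to the interpolant, and Kolmogorov's criterion gives tightness in the uniform norm.

\step{4}Now consider levels off the grid. Let $\delta=\hat b^\circ-\beta^\circ$, which is $O_P(n^{-1/2})$. Apply Lemmas \ref{lem:conc} and \ref{lem:exp} with the coordinates of $W_{it}$ as weights. Uniformly in $\tau\in\cT$ and $\|b-\beta(\tau)\|\le T^{-1/2+\eta}$,
\begin{multline*}
\avg W_{it}\psi_{it}(\tau,b,\hat b^\circ)=Z_n(\tau)-\Sigma(\tau)\{b-\beta(\tau)\}+\Xi(\tau)\delta\\+O(T^{-1/20}\|b-\beta(\tau)\|)+o_P(n^{-1/2}),
\end{multline*}
where $Z_n(\tau)=n^{-1}\sum_{i,t}W_{it}\xi_{it}(\tau)-N^{-1}\sum_i\gamma_i(\tau)\Delta_i$ and $\Xi(\tau)=N^{-1}\sum_i\gamma_i(\tau)\tilde W_i'$. On $\cT$ the functions $\Sigma$, $\Xi$ and $\gamma_i$ are uniformly Lipschitz, $\Sigma^{-1}$ is bounded, and $\sup_\cT\|\hat\Sigma-\Sigma\|=O_P(T^{-1/5})$.

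The process $\sqrt nZ_n$ is asymptotically equicontinuous. Its first part is a uniform empirical process with bounded weights \citep[Theorem 2.2.1]{koul}. Its second part has increments of variance at most $C|\tau-\tau'|^2$, so Kolmogorov's criterion applies. Subtract the expansion at $(\tau_k,\hat b_k)$ from that at $(\tau,b)$, and use $|\tau-\tau_k|\le1/J$. The error after one update \eqref{eq:off} is
\[
\hat b_k-\beta(\tau_k)+O(T^{-1/20}\|b-\beta(\tau)\|)+o_P(n^{-1/2}),
\]
uniformly in $\tau$ and $b$. Iterating as in Step 2 gives $\hat\beta(\tau)-\beta(\tau)=\hat b_k-\beta(\tau_k)+o_P(n^{-1/2})$ uniformly. With \eqref{eq:grid} and Step 3, we obtain $\sup_\cT\|\sqrt n(\hat\beta-\beta)-\mathbb G_n\|=o_P(1)$. This proves the first claim of the theorem.

\step{5}Let $(h_n,a_n)\in\cH_M$. Passing to subsequences, we may assume that $\cI(h_n,a_n)$ converges and that $h_n\to h$ uniformly. Since $\Ex[\xi_{it}(\tau)\sco_{it}]=g_{it}(\tau)$, the first two identities in \eqref{eq:id} give
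\[
\mathrm{Cov}\Big(\sqrt n\,\sL_0\xi,\ n^{-1/2}\sum_{i,t}\sco_{it}\Big)=(h_n(\tau_j))_j .
\]
By Lemma \ref{lem:lan} and Lindeberg's theorem, $\sqrt n(\hat\beta-\beta)$ and the log likelihood ratio are jointly asymptotically Gaussian, with cross-covariance $h$. Le Cam's third lemma gives $\sqrt n(\hat\beta-\beta)\Rightarrow\mathbb G+h$ under $P_{h_n,a_n}$, which is the second claim. It holds along every sequence in $\cH_M$, so the maximal risk over $\cH_M$ converges to $\Ex\mathcal L(V(\ell)^{1/2}Z)$ for bounded continuous $\mathcal L$.

Finally, Step 1 gives $\|\hat H^{-1}-H_0^{-1}\|\le T^{-1/5+o(1)}=o(1/J)$ with probability tending to one. The covariance limits and the increment bounds of Step 3 therefore hold conditionally for the Gaussian process $\mathbb G^*$. This proves Proposition \ref{prop:inf}.
\end{proof}

\subsection{The Variance Comparisons}

\noindent\textbf{Proof of Proposition \ref{prop:comp}:}
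\begin{proof}
(i) Let $h_{\mathrm{sl}}$ denote the slope coordinates of $h$. By \eqref{eq:V} and the Cauchy--Schwarz inequality, any centered array $\varphi_{it}$ that satisfies
\begin{equation}\label{eq:unb}
\avg\Ex[\varphi_{it}\sco_{it}]=h_{\mathrm{sl}}(\tau)\quad\text{for all }(h,a)\in\cH
\end{equation}
has average variance at least $V^*$. Equality holds if every linear combination of its coordinates is a mean square limit of scores. With $\bar h=\int_0^1h$, we have
\[
\Ex[\xi_{it}(\tau)\sco_{it}]=f_{it}(\tau)\{W_{it}'h(\tau)+a_i\},\qquad\Ex[\varepsilon_{it}\sco_{it}]=W_{it}'\bar h+a_i ,
\]
the second by integration by parts. The array \eqref{eq:fe} satisfies \eqref{eq:unb} because $\sum_tf_{it}(\tau)\check X_{it}=0$. For \eqref{eq:ch}, the terms in $a_i$ and $\bar h_{\mathrm{sl}}$ cancel, leaving $h(\tau)-\Sigma(\tau)^{-1}N^{-1}\sum_i\gamma_i(\tau)\bar h_1$. The vector $N^{-1}\sum_i\gamma_i(\tau)$ is the first column of $\Sigma(\tau)$, so the slope coordinates satisfy \eqref{eq:unb}.

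(ii) Let $\sco^\circ_{it}=-\dot f(U_{it})$. Let $\mu_{it}=\mu(U_{it})$ have mean zero, variance $v$ and $\Ex[\mu_{it}\sco^\circ_{it}]=1$. Put
\[
\varphi_{it}=\mathbf B^{-1}(X_{it}-\bar X)\{\xi_{it}(\tau)/f(\tau)-\mu_{it}\}+\mathbf B_w^{-1}\ddot X_{it}\mu_{it}.
\]
Using $n^{-1}\sum_{i,t}(X_{it}-\bar X)\ddot X_{it}'=\mathbf B_w$, its average variance is \eqref{eq:loc}. The choice $\mu_{it}=\xi_{it}(\tau)/f(\tau)$ gives \eqref{eq:fe}. The slope rows of $\Sigma^{-1}W_{it}$, $\Sigma^{-1}\gamma_i$ and $\Sigma^{-1}\mathbf A$ are $\mathbf B^{-1}(X_{it}-\bar X)/f(\tau)$, $\mathbf B^{-1}(\bar X_i-\bar X)$ and $\mathbf B^{-1}(\mathbf B-\mathbf B_w)$. Hence $\mu_{it}=\varepsilon_{it}$ gives the slope part of \eqref{eq:ch}.

Now take $\mu_{it}=\sco^\circ_{it}/I$, so that $v=1/I$. The scores have the form $W_{it}'\varsigma(U_{it})+a_i\sco^\circ_{it}$ with $\varsigma=-\partial_u(fh)$. Condition \eqref{eq:unb} holds because $\xi_{it}(\tau)/f(\tau)-\mu_{it}$ is uncorrelated with $\sco^\circ_{it}$, $\sum_t\ddot X_{it}=0$, and $\Ex[\xi_{it}(\tau)\varsigma(U_{it})]=f(\tau)h(\tau)$. Every linear combination of the coordinates of $\varphi_{it}$ has the same form as a score, with some centered $\varsigma\in L^2$. Such arrays are limits of scores. Indeed, the functions $fh$ with $h$ smooth and compactly supported are dense in $H_0^1(0,1)$, and the constraint $h_1(1/2)=0$ is met by moving a multiple of $\sco^\circ_{it}$ into the $a_i$. So this choice of $\mu$ attains $V^*$.
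\end{proof}

\end{document}
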